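\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DLR}{\ensuremath{\mathcal{DLR}_{\mathit{reg}}}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rR}{\mathbf{R}}
\newcommand{\pP}{\mathbf{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\End}{\mathsf{end}}
\newcommand{\atmost}[3]{(\leq #1\,[\$#2]#3)}
\newcommand{\some}[2]{\exists[\$#1]#2}
\newcommand{\sel}[2]{(\$#1/n\mathbin{:}#2)}
\newcommand{\proj}[3]{#1|_{\$#2,\$#3}}

\title{Conjunctive Query Containment under \DLR{} Constraints:\\
 An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
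\maketitle

\begin{abstract}
Calvanese, De Giacomo, and Lenzerini proved that containment of unions of
conjunctive queries is decidable, over unrestricted models, under constraints
in \DLR, a Description Logic with $n$-ary relations, number restrictions, and
regular expressions. Their algorithm is exponential in the schema and the
left-hand query, and doubly exponential in the right-hand query.

We give a short, self-contained proof of this theorem, which uses no
satisfiability procedure for another logic and no result on tree automata. A
tree-shaped part of a model is summarized by the tuples, paths, and partial
query matches that it contributes at its root. All three are monotone and have
finite witnesses, and so a single elimination procedure finds the summaries
that can occur. The running time is $2^{N^{O(1)}\cdot 2^{\ell}}$, where $N$ is
the input size, with arities counted in unary, and $\ell$ is the largest number
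of existential variables in a disjunct of the right-hand query.
\end{abstract}

\section{Introduction}

A query $q$ is contained in a query $q'$ under a schema $\Sch$ if every answer
to $q$ is an answer to $q'$ in every model of $\Sch$, finite or infinite. The
main theorem of Calvanese, De Giacomo, and Lenzerini~\cite{CDL} states that
this is decidable when $q$ and $q'$ are unions of conjunctive queries and
$\Sch$ is a \DLR{} schema. Their time bound is
\begin{equation}\label{eq-old}
  2^{p(|\Sch|+|q|+|q'|\cdot\ell_1^{\ell_2})},
\end{equation}
where $p$ is a polynomial, $\ell_1$ counts the variables of $q$ and the
constants of both queries, and $\ell_2$ counts the existential variables of
$q'$. Here $\ell_1$ is to be read as at least~$2$.\footnote{The count
in~\cite{CDL} absorbs a factor $2^{\ell_2}$ into $\ell_1^{O(\ell_2)}$. For
$\ell_1=1$ the literal expression~\eqref{eq-old} would be singly exponential.
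This is excluded by the 2EXPTIME lower bound of Lutz~\cite{Lutz}, which needs
only one named individual.}

The proof in~\cite{CDL} is an encoding into converse Propositional Dynamic
Logic with graded modalities. It reifies tuples, simulates constants by special
propositions, and analyzes the cycles of $q'$ under every identification of its
variables. It then relies on three results from~\cite{DL96}: the tree-model
property of the target logic, its EXPTIME decision procedure, and a model
transformation that makes the simulated constants unique.

Several other methods have since been developed for related logics with binary
relations. Calvanese, Eiter, and Ortiz~\cite{CEO} treat counting, inverses, and
regular expressions, for a richer query language, by two-way alternating
automata on infinite trees. Bednarczyk and Rudolph~\cite{BR} reduce the same
problem to knowledge base satisfiability, which is in turn decided by automata.
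Query rewriting for $\mathcal{SHIQ}$~\cite{GHLS} and the spoiler technique for
logics without inverses~\cite{Bed21} also end in a satisfiability test. The
knot method of Eiter, Lutz, Ortiz, and \v{S}imkus~\cite{ELOS} is elementary,
and is the closest to ours in spirit. It is presented for $\mathcal{ALCH}$ and
$\mathcal{ALCHI}$, which have neither counting nor regular expressions. With
regular expressions, local consistency no longer suffices, since a required
path may be postponed forever.

In this paper we prove the theorem directly. The only result we import is that
a regular expression can be converted in polynomial time into a
nondeterministic word automaton without $\varepsilon$-transitions~\cite{Glu}.
The proof rests on three observations.
\begin{enumerate}
\item Trees can be built and taken apart by one operation, which hangs a tree
  on each component of a single tuple. No reification and no bound on the
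  branching are needed.
\item The part of a query match that enters a tree is described by the set of
  variables that enter it. The shape of the query plays no role.
\item Tuple counts, paths, and partial matches are monotone under this
  operation and have finite witnesses. One fixpoint argument therefore handles
  number restrictions, regular expressions, and the query together.
\end{enumerate}
The resulting bound implies~\eqref{eq-old}. It has $2$ in place of $\ell_1$,
and it holds also when number restrictions are written in binary, as
in~\cite{BR}.

The individual ingredients have precedents. Unraveling into a forest is
standard (see, e.g., \cite{GHLS}), and our normal form adapts the
Fischer--Ladner closure~\cite{FL}. Computing the summary of a structure from
those of its parts is the composition method~\cite{FV}. Summaries of returning
paths go back to Shepherdson~\cite{She} and, on trees, to Vardi~\cite{Var}.
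Bednarczyk~\cite{Bed24} uses them to separate the named part of a model from
its subtrees, which he handles by an automata-based procedure. Partial query
matches are recorded in~\cite{ELOS,BR,GGGIM}. Elimination is due to
Pratt~\cite{Pra}, and models are assembled from finite fragments
in~\cite{EH}. Our nested fixpoint has the form of the emptiness test for
B\"uchi tree automata~\cite{VW}, with bookkeeping akin to that of~\cite{MH}.
Our contribution is to combine these ideas so that a short argument proves the
whole theorem.

Section~\ref{sec-prelim} recalls schemas and queries.
Section~\ref{sec-containment} gives the procedure, its correctness, and its
complexity. Section~\ref{sec-answering} derives the bound for query answering,
and Section~\ref{sec-conclusions} concludes.

\section{Schemas and Queries in \DLR}\label{sec-prelim}

\subsection{Schemas}

Concepts $C$, relations $\rR$ of arity $n\geq2$, and regular expressions $E$
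are formed from atomic concepts $A$ and atomic relations $\pP$, respecting
arities, by the rules
\begin{align*}
  C &::= \top_1 \mid A \mid \neg C \mid C_1\sqcap C_2 \mid \exists E.C \mid
         \some{i}{\rR} \mid \atmost{k}{i}{\rR}\\
  \rR &::= \top_n \mid \pP \mid \sel{i}{C} \mid \neg\rR \mid \rR_1\sqcap\rR_2\\
  E &::= \varepsilon \mid \proj{\rR}{i}{j} \mid E_1\circ E_2 \mid
         E_1\sqcup E_2 \mid E^*.
\end{align*}
An \emph{interpretation} $\I$ has a nonempty set $\Delta=\top_1^\I$ of objects
and maps distinct constants to distinct objects. It specifies sets
$A^\I\subseteq\Delta$ and $\pP^\I\subseteq\top_n^\I\subseteq\Delta^n$. The
other expressions are interpreted as follows.
\begin{itemize}
\item $\sqcap$ is intersection, and $\neg$ is complement relative to
  $\top_n^\I$, with $n=1$ for concepts.
\item $\sel{i}{C}$ consists of the $t\in\top_n^\I$ with $t_i\in C^\I$.
\item $\some{i}{\rR}$ and $\atmost{k}{i}{\rR}$ consist of the objects that are
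  the $i$-th component of at least one, respectively at most $k$, members of
  $\rR^\I$.
\item $\proj{\rR}{i}{j}$ is $\{(t_i,t_j)\mid t\in\rR^\I\}$, and $\varepsilon$,
  $\circ$, $\sqcup$, ${}^*$ are identity, composition, union, and reflexive
  transitive closure.
\item $\exists E.C$ consists of the objects with an $E^\I$-successor in $C^\I$.
\end{itemize}
A \emph{schema} is a finite set of inclusions $C_1\sqsubseteq C_2$ and
$\rR_1\sqsubseteq\rR_2$. Its \emph{models} are the interpretations in which
these inclusions hold.

By the \emph{tuples} of $\I$ we mean the members of the sets $\top_n^\I$ with
$n\geq2$. The \emph{label} of an object or tuple is the set of atomic symbols
that contain it. We consider only the symbols, constants, and arities that
occur in the input. Arities count in unary towards the input size, as they do
in the encoding of~\cite{CDL}. The numbers $k$ may be written in binary.

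\subsection{Queries}

A \emph{query} $q(\vec x)$ is a disjunction of nonempty conjunctions of atoms
$C(u)$ and $\rR(\vec u)$, whose \emph{terms} are variables or constants. The
variables outside $\vec x$ are \emph{existential}. A \emph{match} of a set of
atoms is an assignment of objects to terms that makes these atoms true. We have
$\vec a\in q^\I$ if some disjunct has a match that sends $\vec x$ to $\vec a$
and each constant to its value in $\I$.

A \emph{counterexample} for $\Sch$, $q(\vec x)$, and $q'(\vec x)$ is a model
$\I$ of $\Sch$ together with some $\vec a\in q^\I\setminus q'^\I$. We write
$\Sch\models q\subseteq q'$ if there is none. Throughout,
$N=|\Sch|+|q|+|q'|$, and $\ell$ is the largest number of existential variables
in a disjunct of $q'$.

\section{Checking Query Containment}\label{sec-containment}

We first reduce the schema to one local condition and one reachability
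condition. We then define the summaries of trees, called profiles, and the
procedure that works on them. Correctness and complexity follow.

\subsection{A Normal Form}

Call a relation \emph{Boolean} if it is built from atomic relations and
$\top_n$ by $\neg$ and $\sqcap$. Whether a tuple belongs to it depends only on
the label of the tuple. A query is \emph{normal} if its concepts are atomic and
its relations are Boolean. A \emph{normal schema} consists of
\begin{itemize}
\item a Boolean combination $G$ of atomic concepts and number restrictions
  $\atmost{k}{i}{\rR}$ with $\rR$ Boolean;
\item a finite set $Q$ of \emph{states}, with an atomic concept $H_s$ for each
  $s\in Q$;
\item a finite set of \emph{moves} $(s,\rR,i,j,s')$ with $s,s'\in Q$ and $\rR$
  Boolean.
\end{itemize}
It associates with each interpretation $\I$ a directed graph $\Gamma(\I)$. This
graph has a vertex $(d,s)$, said to lie \emph{over} $d$, for each object $d$
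and state $s$, and one further vertex $\End$. Its edges are
\begin{align*}
  (t_i,s)&\to(t_j,s') &&\text{for each move $(s,\rR,i,j,s')$ and each
    $t\in\rR^\I$},\\
  (d,s)&\to\End &&\text{for each $d\in H_s^\I$}.
\end{align*}
We call $\I$ a \emph{model} if every object is in $G^\I$ and $\End$ is
reachable from every vertex.

\begin{lemma}\label{lem-normal}
The schema and both queries can be made normal in polynomial time, without
changing $\ell$ or the existence of a counterexample.
\end{lemma}

\begin{proof}
Each step below preserves models and query answers, except that it may add
fresh symbols whose interpretation is forced.

(1) Write $\some{i}{\rR}$ as $\neg\atmost{0}{i}{\rR}$. Working from the inside
out, replace each non-atomic concept by a fresh atomic concept, defined by two
inclusions. Now $C$ is atomic in every query atom $C(u)$, every $\exists E.C$,
and every $\sel{i}{C}$.

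(2) For each $\exists E.A$, take an automaton for $E$ with fresh states, an
initial state $s_0$, and no $\varepsilon$-transitions. Its letters are
projections. Let $X_s$ be the set of objects from which $A$ can be reached
along a word accepted from $s$, so that $X_{s_0}=(\exists E.A)^\I$. Introduce
atomic concepts $A_s$ and $H_s$. For final $s$, add $A\sqsubseteq A_s$ and
define $H_s$ as $\neg(A_s\sqcap\neg A)$. For the other states, define $H_s$ as
$\neg A_s$. For each transition $(s,\proj{\rR}{i}{j},s')$, put
$\rR'=\rR\sqcap\sel{j}{A_{s'}}$, and add the inclusion
$\rR'\sqsubseteq\sel{i}{A_s}$ and the move $(s,\rR',i,j,s')$.

The inclusions force $X_s\subseteq A_s^\I$, by induction on the length of the
word. If $d\in A_s^\I$, a path from $(d,s)$ passes only through vertices
$(e,s')$ with $e\in A_{s'}^\I$, so it can enter $\End$ only from a final state
at an object of $A^\I$. Reachability of $\End$ thus forces
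$A_s^\I\subseteq X_s$. Conversely, if $A_s^\I=X_s$ for all $s$, then the
inclusions hold and every $(d,s)$ reaches $\End$: along a witnessing path if
$d\in X_s$, and in one step otherwise. So we may replace $\exists E.A$ by
$A_{s_0}$.

(3) Replace each $\sel{i}{A}$, in inclusions, moves, and queries, by a fresh
$n$-ary relation $\pP$. Define it by $A\sqsubseteq\atmost{0}{i}{\neg\pP}$ and
$\neg A\sqsubseteq\atmost{0}{i}{\pP}$.

(4) Replace each $\rR_1\sqsubseteq\rR_2$ by
$\top_1\sqsubseteq\atmost{0}{1}{(\rR_1\sqcap\neg\rR_2)}$. Let $G$ be the
conjunction of the concepts $\neg(C_1\sqcap\neg C_2)$ over all inclusions
$C_1\sqsubseteq C_2$.
\end{proof}

Until the end of Section~\ref{sec-correctness} the input is normal, and $N$ is
its size.

\subsection{Trees and Profiles}

A \emph{tree} is an interpretation, without constants, that has a designated
\emph{root} with empty label, and whose incidence graph is connected and
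acyclic. The incidence graph joins each tuple to its components by one edge per
position, so in a tree the components of a tuple are distinct. Trees may be
infinite and infinitely branching. A \emph{subtree} is a tree with the same
root obtained by deleting objects and tuples. The \emph{point} is the tree
without tuples, and a \emph{link} is a tree with exactly one tuple. A
\emph{base} is an interpretation of the symbols and constants with at most $N$
objects and at most $N$ tuples. A base has no root.

Let $B$ be a link or a base, and let $\vec T$ assign a tree $T_b$ to each
object $b$ of $B$. We form $B[\vec T]$ from disjoint copies of $B$ and of the
$T_b$ by identifying the root of $T_b$ with $b$, which keeps its label from
$B$. For a link $L$, the result $L[\vec T]$ is a tree, with the root of $L$.
Note that this root also receives a tree. Conversely, any tuple $t$ that
contains the root of a tree $T$ gives a decomposition $T=L[\vec T]$. Here $L$
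is the link formed by $t$, and $T_b$ is the part that stays connected to $b$
when $t$ is removed, with the label of $b$ erased.

For a disjunct $\varphi$ of $q'$ and a set $Y$ of its existential variables,
let $\varphi_Y$ be the set of atoms of $\varphi$ that contain a variable from
$Y$. The \emph{profile} $\pi(T)$ of a tree $T$ with root $r$ has three parts.
\begin{description}
\item[Counts.] For each $\atmost{k}{i}{\rR}$ in $G$, the number of
  $t\in\rR^T$ with $t_i=r$, capped at $k+1$.
\item[Paths.] The pairs $(s,s')\in Q\times(Q\cup\{\End\})$ such that
  $\Gamma(T)$ has a nonempty path from $(r,s)$ to $(r,s')$. Here and below,
  $(d,\End)$ stands for $\End$.
\item[Matches.] The pairs $(\varphi,Y)$, with $Y\neq\emptyset$, such that
  $\varphi_Y$ has a match in $T$ that sends every term outside $Y$, constants
  included, to $r$.
\end{description}
We call any data of this format a profile, whether or not it comes from a tree.
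Profiles are ordered componentwise, by $\leq$ on numbers and $\subseteq$ on
sets. The least profile, $0$, is that of the point. A profile has finitely many
entries, and each is witnessed by finitely many objects and tuples. Hence
\begin{equation}\label{eq-finite}
  \pi(U)\leq\pi(T)\text{ for all subtrees $U$ of $T$, with equality for some
  finite $U$.}
\end{equation}

An object $d$ is \emph{good} in $\I$ if $d\in G^\I$ and from every vertex over
$d$ there is a path to $\End$. Thus $\I$ is a model if and only if all its
objects are good. For trees we relax the definition: the root is always good,
and a path to a vertex over the root is accepted in place of a path to $\End$.
A tree is \emph{sound} if all its objects are good.

\begin{lemma}\label{lem-compose}
Let $B$ be a link or a base. The following tests and function are defined for
all families $\vec\alpha=(\alpha_b)_{b\in B}$ of profiles, and are computable
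from $B$ and $\vec\alpha$ in time $2^{N^{O(1)}}$. They have the stated meaning
whenever $\I=B[\vec T]$ and $\pi(T_b)=\alpha_b$ for all $b$.
\begin{enumerate}
\item[(a)] A test of whether all objects of $B$ are good in $\I$. If it
  succeeds, we call $(B,\vec\alpha)$ \emph{admissible}.
\item[(b)] If $B$ is a link, a monotone function $f_B$ with
  $\pi(\I)=f_B(\vec\alpha)$.
\item[(c)] If $B$ is a base, a test of whether $\vec a\in q'^\I$, for given
  objects $\vec a$ of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Counts.} A tuple containing $b\in B$ belongs to exactly one of $B$ and
$T_b$. So each capped count at $b$ is obtained by adding the count in $B$ to
the entry of $\alpha_b$ and capping the sum.

\emph{Paths.} Extend $\Gamma(B)$ by an edge $(b,s)\to(b,s')$ for each pair
$(s,s')$ in $\alpha_b$. The graph $\Gamma(\I)$ is the union of $\Gamma(B)$ and
the graphs $\Gamma(T_b)$, and $\Gamma(T_b)$ meets the others only over $b$ and
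in $\End$. By cutting paths at the vertices of $\Gamma(B)$, we see that a
nonempty path leads from one such vertex to another in $\Gamma(\I)$ if and only
if one does in the extended finite graph.

\emph{Matches.} Let $Y$ be a set of existential variables of a disjunct
$\varphi$ of $q'$, let $\psi$ be $\varphi_Y$ or $\varphi$, and let $g$ map the
terms of $\varphi$ outside $Y$ into $B$. We claim that $g$ extends to a match
of $\psi$ in $\I$ if and only if there are an extension $h$ of $g$ that maps
$Y$ into $B$, and sets $Y_b\subseteq Y\cap h^{-1}(b)$ for $b\in B$, such that
\begin{enumerate}
\item[(i)] if $Y_b\neq\emptyset$, then $(\varphi,Y_b)$ is in $\alpha_b$ and $h$
  sends all terms of $\varphi_{Y_b}$ to $b$;
\item[(ii)] every atom of $\psi$ that lies in no $\varphi_{Y_b}$ is true in $B$
  under $h$.
\end{enumerate}
Given a match $m$, let $Y_b$ consist of the variables sent to non-root objects
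of $T_b$, and let $h$ be $m$ followed by the collapse of each $T_b$ to $b$. An
atom of $\varphi_{Y_b}\subseteq\psi$ is matched inside $T_b$, since its image
contains a non-root object of $T_b$. So $m$ sends its terms outside $Y_b$ to
$b$, which gives~(i). The other atoms are matched on objects of $B$. Every
tuple of $\I$ formed from such objects belongs to $B$, which gives~(ii).

Conversely, given $h$ and the sets $Y_b$, which are disjoint, redefine $h$ on
each nonempty $Y_b$ by a match in $T_b$ that witnesses $(\varphi,Y_b)$. By~(i),
the other terms of $\varphi_{Y_b}$ lie in no $Y_c$ and keep the value $b$. So
the atoms of $\varphi_{Y_b}$ become true. The atoms in~(ii) are unaffected.
This proves the claim.

The label of $b$ and the counts at $b$ decide whether $b\in G^\I$, and the
finite graph decides the rest of goodness. This is test~(a). The three
computations, carried out at the root, define $f_B$, where for matches we take
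$\psi=\varphi_Y$ and let $g$ send all terms outside $Y$ to the root. Each
computation is monotone in $\vec\alpha$, which gives~(b). For~(c), take each
disjunct $\psi=\varphi$ in turn, with $Y$ the set of all its existential
variables and $g$ given by $\vec a$ and the constants. The claim is used at
most $N2^\ell$ times, each time with at most $(2N)^\ell$ choices of $h$ and the
$Y_b$. Since $\ell\leq N$, the time bound follows.
\end{proof}

\subsection{The Elimination Procedure}

Given a set $Z$ of profiles, we \emph{derive} pairs of profiles by two rules,
in which $L$ ranges over links:
\[
  \frac{}{\;(\alpha,0)\;}\ \text{ if $\alpha\in Z$},
  \qquad\qquad
  \frac{(\alpha_b,\gamma_b)\ \text{ for all $b\in L$}}
       {\bigl(f_L(\vec\alpha),\,f_L(\vec\gamma)\bigr)}
  \ \text{ if $(L,\vec\alpha)$ is admissible}.
\]
Informally, a derivation of $(\alpha,\gamma)$ builds a finite part of a tree.
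The whole tree is promised to have profile $\alpha$, and the finite part
already has profile $\gamma$. The procedure keeps the promises that a finite
part can fulfill.
\begin{enumerate}
\item Start with the set $Z$ of all profiles. As long as there is an
  $\alpha\in Z$ such that $(\alpha,\alpha)$ is not derivable from $Z$, delete
  it. Call the final set $Z^*$.
\item Search for a base $B$, an answer $\vec a\in q^B$, and profiles
  $\alpha_b\in Z^*$, for $b\in B$, such that $(B,\vec\alpha)$ is admissible and
  test~(c) reports that $\vec a$ is not an answer to $q'$. Output ``not
  contained'' if they exist, and ``contained'' otherwise.
\end{enumerate}

\begin{example}
Take one state $s$, one move $(s,\pP,1,2,s)$, and $G=\neg H_s$. There is no
model, since no edge may enter $\End$. Yet the promise $(s,\End)$ can be passed
down an infinite $\pP$-chain without any local conflict. The second components
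detect this. No admissible link has an object in $H_s$, so $(s,\End)$ never
appears in a second component, and every profile that contains it is deleted.
\end{example}

\subsection{Correctness of the Procedure}\label{sec-correctness}

We show that a counterexample can be taken to be a base with sound trees
attached, and that $Z^*$ describes exactly the sound trees.

\begin{lemma}\label{lem-unravel}
If there is a counterexample, then there is one of the form
$(B[\vec T],\vec a)$, where $B$ is a base and $\vec a\in q^B$.
\end{lemma}

\begin{proof}
Let $(\J,\vec a)$ be a counterexample. Let $B$ consist of the objects in
$\vec a$, the values of the constants, and the objects and tuples used by one
match witnessing $\vec a\in q^\J$, all with their labels. Then $B$ is a base
and $\vec a\in q^B$.

We extend $B$ to an interpretation $\I$, and the inclusion of $B$ in $\J$ to a
map $h$ that preserves tuples and labels. In successive rounds, process each
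object $d$ once, as follows. Consider every tuple $t$ of $\J$ and position $i$
with $t_i=h(d)$. Unless $d$ is already the $i$-th component of a tuple mapped
to $t$, add a copy of $t$ that has $d$ at position $i$ and a fresh copy of
$t_j$ at each other position $j$. Copies carry the labels of their originals,
and $h$ maps them to their originals.

The result has the form $B[\vec T]$. For all $d$ and $i$, the map $h$ is a
bijection from the tuples with $i$-th component $d$ to those with $i$-th
component $h(d)$. Hence $d$ satisfies $G$, as $h(d)$ does. Also, every path of
$\Gamma(\J)$ from $(h(d),s)$ to $\End$ lifts, edge by edge, to a path from
$(d,s)$ to $\End$. So $\I$ is a model. Finally, $h$ would turn a match
witnessing $\vec a\in q'^\I$ into one witnessing $\vec a\in q'^\J$.
\end{proof}

\begin{lemma}\label{lem-good}
Let $B$ be a link or a base all of whose objects are good in $\I=B[\vec T]$.
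Then a non-root object $d$ of $T_b$ is good in $\I$ if and only if it is good
in $T_b$.
\end{lemma}

\begin{proof}
The label of $d$ and the tuples containing $d$ are the same in both, so
$d\in G^\I$ if and only if $d\in G^{T_b}$. A path from $(d,s)$ that witnesses
goodness in $\I$ stays in $\Gamma(T_b)$ until it first reaches $\End$ or a
vertex over $b$, and this initial part witnesses goodness in $T_b$. Conversely,
a path of $\Gamma(T_b)$ that ends over $b$ can be completed in $\Gamma(\I)$,
because $b$ is good in $\I$.
\end{proof}

\begin{theorem}\label{thm-profiles}
$Z^*$ is the set of profiles of sound trees.
\end{theorem}

\begin{proof}
\emph{No profile of a sound tree is deleted.} Suppose that $Z$ still contains
all such profiles. We show that $(\pi(T),\pi(U))$ is derivable for every sound
tree $T$ and finite subtree $U$, by induction on the number of tuples of $U$.
If there are none, the first rule applies. Otherwise, decompose along a tuple
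of $U$ at the root, so that $T=L[\vec T]$ and $U=L[\vec U]$. By
Lemma~\ref{lem-compose}(a), $L$ is admissible with the profiles $\pi(T_b)$, and
by Lemma~\ref{lem-good} each $T_b$ is sound. Each $U_b$ is a subtree of $T_b$
with fewer tuples than $U$. So the pairs $(\pi(T_b),\pi(U_b))$ are derivable,
and the second rule gives $(\pi(T),\pi(U))$. By~\eqref{eq-finite} we can choose
$U$ with $\pi(U)=\pi(T)$. Hence $\pi(T)$ is not deleted.

\emph{Every profile in $Z^*$ belongs to a sound tree.} Given a derivation
$\delta$ from $Z^*$ and a family $\W=(W_\beta)_{\beta\in Z^*}$ of trees, let
$\delta(\W)$ be the tree obtained by reading each leaf $(\beta,0)$ as $W_\beta$
and each use of the second rule as the operation $L[\cdot]$. If $\delta$
derives $(\alpha,\gamma)$, then induction on $\delta$, using
Lemma~\ref{lem-compose}(b), gives:
\begin{enumerate}
\item[(A)] $\gamma\leq\pi(\delta(\W))$;
\item[(B)] if $\pi(W_\beta)\leq\beta$ for all $\beta$, then
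  $\pi(\delta(\W))\leq\alpha$;
\item[(C)] if $\pi(W_\beta)=\beta$ for all $\beta$, then
  $\pi(\delta(\W))=\alpha$.
\end{enumerate}
For each $\alpha\in Z^*$, fix a derivation $\delta_\alpha$ of
$(\alpha,\alpha)$. Let $W^0_\alpha$ be the point, and put
\[
  W^{n+1}_\alpha=\delta_\alpha(\W^n),\qquad W_\alpha=\bigcup_n W^n_\alpha .
\]
Here all roots have the same name, and the copy in $L[\vec T]$ of a non-root
object $d$ of $T_b$ is named $(b,d)$. With this convention, $L[\cdot]$
preserves subtrees and increasing unions. So the $W^n_\alpha$ form an
increasing chain, $W_\alpha$ is a tree, and $W_\alpha=\delta_\alpha(\W)$.

By~(B) and induction on $n$ we have $\pi(W^n_\alpha)\leq\alpha$. Every finite
subtree of $W_\alpha$ lies in some $W^n_\alpha$, so
$\pi(W_\alpha)\leq\alpha$ by~\eqref{eq-finite}. Applying~(A) to $\delta_\alpha$
gives the reverse inequality. Thus $\pi(W_\alpha)=\alpha$ for all
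$\alpha\in Z^*$.

For soundness, we show that every object of $\delta(\W^n)$ is good in
$\delta(\W)$, for all derivations $\delta$ from $Z^*$. We use induction on $n$
and, for fixed $n$, on $\delta$. Suppose that $\delta$ is a leaf $(\beta,0)$.
For $n=0$ the only object is the root. For $n>0$ the two trees are
$\delta_\beta(\W^{n-1})$ and $\delta_\beta(\W)$, and the hypothesis for $n-1$
applies. Suppose now that $\delta$ ends with an admissible $(L,\vec\alpha)$,
with subderivations $\delta_b$. By~(C), $\delta_b(\W)$ has profile $\alpha_b$,
so the objects of $L$ are good in $\delta(\W)$. The other objects of
$\delta(\W^n)$ are good by the hypothesis for the $\delta_b$ and
Lemma~\ref{lem-good}. This completes the induction. Taking for $\delta$ the
leaf $(\alpha,0)$ shows that $W_\alpha$ is sound.
\end{proof}

\begin{theorem}\label{thm-correct}
The procedure outputs ``not contained'' if and only if there is a
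counterexample.
\end{theorem}

\begin{proof}
Take a counterexample as in Lemma~\ref{lem-unravel}. Its trees are sound by
Lemma~\ref{lem-good}, so their profiles lie in $Z^*$. By
Lemma~\ref{lem-compose}, the search in step~2 succeeds.

Conversely, suppose that the search finds $B$, $\vec a$, and $\vec\alpha$. By
Theorem~\ref{thm-profiles}, choose sound trees $T_b$ with profiles $\alpha_b$,
and put $\I=B[\vec T]$. All objects of $\I$ are good, by admissibility and
Lemma~\ref{lem-good}, so $\I$ is a model. We have
$\vec a\in q^B\subseteq q^\I$, and $\vec a\notin q'^\I$ by test~(c).
\end{proof}

\subsection{Complexity of Query Containment}

\begin{theorem}\label{thm-main}
For a \DLR{} schema $\Sch$ and unions of conjunctive queries $q$ and $q'$ of
the same arity, $\Sch\models q\subseteq q'$ is decidable in deterministic time
$2^{N^{O(1)}\cdot2^{\ell}}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-normal} and Theorem~\ref{thm-correct}, it suffices to bound
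the running time of the procedure. A profile takes polynomially many bits for
counts and paths, and at most $N2^\ell$ bits for matches. So there are
$M\leq2^{N^{O(1)}\cdot2^\ell}$ profiles. Up to isomorphism there are
$2^{N^{O(1)}}$ links and bases, each with at most $N$ objects.

Step~1 makes at most $M$ deletions. For each current $Z$, the derivable pairs
are found in at most $M^2$ passes over the $2^{N^{O(1)}}M^{2N}$ instances of
the second rule. Step~2 examines $2^{N^{O(1)}}M^N$ candidates. By
Lemma~\ref{lem-compose}, each instance or candidate is evaluated in time
$2^{N^{O(1)}}$. The total is within the stated bound.
\end{proof}

For $\ell_1\geq2$, both $N$ and $2^\ell$ are at most
$|\Sch|+|q|+|q'|\cdot\ell_1^{\ell_2}$, so Theorem~\ref{thm-main}
gives~\eqref{eq-old}. For bounded $\ell$ the time is singly exponential. This
covers query satisfiability, for which we take $q'=(\neg\top_1)(z)$. The bound
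of~\cite{CDL} for tree-shaped queries also follows, by the usual rolling up of
a query into a concept~\cite{CDL,GHLS}.

\begin{corollary}
Suppose that in each disjunct of $q'$ the incidence graph of terms and tuples
of terms is acyclic. Then $\Sch\models q\subseteq q'$ is decidable in time
$2^{N^{O(1)}}$.
\end{corollary}

\begin{proof}
For each answer variable or constant $u$ of $q'$, take a fresh atomic concept
$A_u$ and add $A_u(u)$ to every disjunct of both queries. Make the answer
variables existential, and in $q'$ turn the constants into existential
variables too. A counterexample to the new instance yields one to the old. The
converse holds as well, by interpreting $A_u$ as the singleton of the value
of~$u$.

Root each connected component of each disjunct of $q'$ at a variable $z$. The
component is equivalent to one atom $C_z(z)$, defined from the leaves up. The
concept $C_u$ is the conjunction of the concepts asserted of $u$ and of one
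concept $\some{i}{\rR}$ for each child tuple $\vec u$ with $u_i=u$. Here $\rR$
is the conjunction of the relations asserted of $\vec u$ and of the
$\sel{j}{C_{u_j}}$ for $j\neq i$. Now $q'$ is false exactly when one component
of each disjunct is false. There are $2^{N^{O(1)}}$ ways to choose these
components. Each choice gives a containment instance of polynomial size with
$\ell=1$, whose right-hand query is the disjunction of the chosen atoms.
\end{proof}

\section{Query Answering}\label{sec-answering}

Let $\D$ be a finite nonempty set of facts $C(c)$ and $\rR(\vec c)$ about
constants. A tuple $\vec c$ of constants is a \emph{certain answer} to $q$ if
it is an answer in every model of $\Sch$ that satisfies $\D$. As observed
in~\cite{CDL}, this says that the conjunction of the facts in $\D$ is contained
under $\Sch$ in the query $q(\vec c)$ of arity~$0$. Theorem~\ref{thm-main}
therefore applies.

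\begin{corollary}
Whether $\vec c$ is a certain answer to a union of conjunctive queries $q$,
with respect to a \DLR{} schema $\Sch$ and facts $\D$, is decidable in time
$2^{(|\Sch|+|\D|+|q|)^{O(1)}\cdot2^\ell}$, where $\ell$ is the largest number
of existential variables in a disjunct of $q$.
\end{corollary}

\section{Conclusions}\label{sec-conclusions}

We have obtained the decidability and the upper bounds of~\cite{CDL} from a
normal form, an unraveling, a composition lemma, and one elimination procedure.
The proof of Theorem~\ref{thm-profiles} does not distinguish between counts,
paths, and matches. It uses only that they compose monotonically, determine
goodness, and have finite witnesses.

The argument concerns unrestricted models, and says nothing about containment
over finite models alone. It also needs $q'$ to be preserved by the map $h$ in
Lemma~\ref{lem-unravel}. This fails when $q'$ has inequalities, in which case
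containment is undecidable~\cite{CDL}.

\end{document}
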